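# Maximal monotone relations with prescribed directions of strict differentiability

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — By a theorem of Rockafellar, the Clarke tangent cones to a maximal monotone graph are linear subspaces. Minty's map carries them isomorphically onto a field of subspaces of the underlying space. We determine which fields arise, in any separable Hilbert space. In $R^n$ they are exactly those whose orthogonal complements form an $F_\sigma$ subset of $R^n\times R^n$, and each comes from a convex function with Lipschitzian gradient. No integrability is required. If the field is $C^2$ and not involutive, however, the cones can be made to vary with a concave modulus of continuity $\omega$ if and only if $\int_0^1\omega(t)t^{-3/2}dt=\infty$. For $\beta$-Hölder fields in dimension at least three, the best Hölder exponent that can always be achieved is $\beta/(1+\beta)$.

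*Key Words:* Clarke tangent cones, maximal monotone relations, convex functions, strict second derivatives, Lie brackets.

RÉSUMÉ. — Nous caractérisons les champs de sous-espaces qui sont les images, par l'application de Minty, des cônes tangents de Clarke à un graphe monotone maximal dans un espace de Hilbert séparable. Chacun provient d'une fonction convexe à gradient lipschitzien. Pour un champ non involutif de classe $C^2$, les cônes peuvent admettre un module de continuité concave $\omega$ si et seulement si $\int_0^1\omega(t)t^{-3/2}dt=\infty$.

*Mots-clés :* Cônes tangents de Clarke, relations monotones maximales, fonctions convexes, dérivées secondes strictes, crochets de Lie.

## 1. INTRODUCTION

Let $M$ be the graph of a maximal monotone relation $D$ in $R^n$, for instance the subdifferential of a closed proper convex function. Rockafellar [14, Theorem 3.5 and Corollary 3.6] proved that every Clarke tangent cone $T_M(x,y)$ is a subspace of dimension at most $n$, and that the dimension equals $n$ just at the points where $M$ is strictly smooth. Minty's map $(x,y)\mapsto u=x+y$ takes $M$ one-to-one onto $R^n$, and it takes $T_M(x,y)$ isomorphically onto a subspace $V(u)$. This subspace consists of the directions in which the resolvent of $D$ has a strict derivative at $u$.

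Once the cones are known to be linear, one may hope for more structure. A field of tangent subspaces might be expected to have integral manifolds. For a subdifferential, the symmetry of second derivatives might tie the subspaces at different points together. We shall determine how much of this is true.

Later work has extended the geometry of [14] to prox-regular functions [12], analyzed the case of full dimension [13], and built a calculus on the limits of tangent spaces [7]. The closest existence results that we know concern generalized derivatives of Lipschitzian functions. Bartl and Fabian [1] showed that any nonempty compact convex set of matrices is the Clarke Jacobian of some mapping at one point; see also [2]. Borwein and Wang [5] showed that a generic nonexpansive function has the largest possible generalized gradient at every point, which corresponds to $V\equiv\{0\}$. Borwein, Moors and Wang [4] realized convex hulls of given generalized gradients. From smooth data this produces fields whose orthogonal complements are spanned by gradients. On the line, it is classical that the discontinuity sets of derivatives are the meager $F_\sigma$ sets [6].

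Here the subspace is prescribed at all points at once. We prove that a field $V$ on $R^n$ comes from a maximal monotone relation if and only if
$$\{(u,\xi)\mid \xi\perp V(u)\}\quad\text{is an }F_\sigma\text{ set.}$$
It then comes from a strongly convex function with Lipschitzian gradient. The graph can in addition be smooth at every point if and only if $\{u\mid V(u)\ne R^n\}$ is meager. Thus, as a statement about the field $V$, Rockafellar's theorem can be improved by one condition of descriptive set theory and by nothing else. A form of the criterion holds in every separable Hilbert space.

Nonintegrability does have a cost, which appears in the regularity of the cones $T_M$ lying over $V$. If $V$ is of class $C^2$ and not involutive, the cones can be Hölder continuous with exponent $1/2$, but with no larger exponent. We find the exact condition on a concave modulus of continuity. For the class of all $\beta$-Hölder fields in dimension at least three, the critical exponent is $\beta/(1+\beta)$.

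Several of the tools are borrowed. Cutting off a polynomial slowly over many scales is a standard device, and minimal upper semicontinuous multifunctions are familiar from differentiability theory [11]. The use of commutators of flows to gain regularity in the direction of a bracket goes back to Hörmander [8]. Bony [3] showed that the smooth vector fields tangent to a closed set are stable under brackets, and Theorem 4.1 adapts that principle to vector fields with one rough component. Our main contribution is the construction in Theorem 3.3, which reaches exactly the limit set by the commutator argument.

Section 2 gives the necessary condition on $V$. Section 3 contains the construction and Section 4 the obstructions, both in terms of Lipschitzian mappings. The conclusions for monotone relations and convex functions are drawn in Section 5.

## 2. STRICT DIRECTIONS

Throughout, $H\neq\{0\}$ is a separable real Hilbert space, possibly of finite dimension, with inner product $x\cdot y$. We write $B(a,r)$ for an open ball and $\xi\otimes\xi$ for the operator $h\mapsto(\xi\cdot h)\xi$. A *field* $V$ assigns to each $u\in H$ a closed subspace $V(u)\subset H$. Inclusions and intersections of fields are understood pointwise.

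Let $F:H\to H$ be Lipschitzian with constant $\ell>0$, and put
$$\Delta_F(x,t,h)=\frac{F(x+th)-F(x)}{t},\qquad t\ne0 .$$
This is $\ell$-Lipschitzian in $h$. We call $h$ a *strict direction* of $F$ at $u$ if $\Delta_F(x,t,h)$ converges in norm as $(x,t)\to(u,0)$. The limit is denoted by $F'(u;h)$, and the set of strict directions by $V_F(u)$. Restricting to $t>0$ gives the same notion, because $\Delta_F(x,-t,h)=\Delta_F(x-th,t,h)$.

A vector $v$ belongs to the Clarke tangent cone $T_M(z)$ if, whenever $z_\nu\to z$ in $M$ and $t_\nu\downarrow0$, there are $v_\nu\to v$ with $z_\nu+t_\nu v_\nu\in M$. Since $\Delta_F$ is Lipschitzian in $h$, this definition gives
$$T_F(u):=T_{\operatorname{gph}F}(u,F(u))=\{(h,F'(u;h))\mid h\in V_F(u)\}.\tag{2.1}$$
This is the first characterization in [14, Theorem 3.2], whose proof does not involve the dimension.

For an open ball $O$ of radius $r$, define
$$\operatorname{osc}_F(O,h)=\operatorname{diam}\{\Delta_F(x,t,h)\mid x\in O,\ 0<|t|<r\},\qquad p_F(u,h)=\inf_{O\ni u}\operatorname{osc}_F(O,h).$$
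The infimum may be restricted to any base of balls. The function $\operatorname{osc}_F(O,\cdot)$ is $2\ell$-Lipschitzian. Adding a Lipschitzian $C^1$ mapping to $F$ does not change $p_F$.

A field $V$ will be called *admissible* if $V(u)=\{h\mid p(u,h)=0\}$ for a function $p$ such that
$$p(u,\cdot)\text{ is a seminorm},\qquad p(u,h)\le|h|,\qquad p(\cdot,h)\text{ is upper semicontinuous.}\tag{2.2}$$

PROPOSITION 2.1. — *If $F:H\to H$ is Lipschitzian, then $V_F$ is an admissible field. If $F$ is also differentiable everywhere, then $\{u\mid V_F(u)\neq H\}$ is meager.*

*Proof.* — By the Cauchy criterion, $V_F(u)$ is the set of zeros of $p_F(u,\cdot)$. The identities
$$\Delta_F(x,t,ch)=c\,\Delta_F(x,ct,h)\quad(c\neq0),\qquad \Delta_F(x,t,h+k)=\Delta_F(x,t,h)+\Delta_F(x+th,t,k)$$
show that $p_F(u,\cdot)$ is a seminorm, and also that $F'(u;\cdot)$ is linear on $V_F(u)$. Upper semicontinuity in $u$ is immediate from the definition. Hence $p_F/2\ell$ satisfies (2.2).

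If $F$ is differentiable everywhere, then $x\mapsto\nabla F(x)h$ is a pointwise limit of continuous mappings. By Baire's theorem, its points of discontinuity form a meager set. At a point of continuity, $h$ is a strict direction by the mean value inequality. Let $h$ run through a countable dense set, and use the closedness of $V_F(u)$. □

PROPOSITION 2.2. — *A field $V$ on $R^n$ is admissible if and only if $N=\{(u,\xi)\mid\xi\perp V(u)\}$ is an $F_\sigma$ subset of $R^n\times R^n$.*

*Proof.* — If $p$ is given, then $p(u,\cdot)$ is a norm on the finite-dimensional space $V(u)^\perp$. Therefore $N$ is the union over $m=1,2,\dots$ of the closed sets
$$\{(u,\xi)\mid |\xi\cdot h|\le m\,p(u,h)\text{ for all }h\}.$$
Conversely, write $\{(u,\xi)\in N\mid|\xi|\le1\}$ as a union of closed sets $K_1,K_2,\dots$, each containing $R^n\times\{0\}$. Then
$$p(u,h)=\sum_i2^{-i}\max\{|\xi\cdot h|\mid(u,\xi)\in K_i\}$$
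satisfies (2.2) and vanishes exactly for $h\in V(u)$. □

Strict directions can be detected along a single sequence of step sizes.

LEMMA 2.3. — *Let $F$ be Lipschitzian and $r_k\downarrow0$. If $\Delta_F(x,r_k,h)$ converges as $(x,k)\to(u,\infty)$, then $h\in V_F(u)$.*

*Proof.* — The continuity of $F$ gives
$$\Delta_F(x,t,h)=\lim_{k\to\infty}\frac1t\int_0^t\Delta_F(x+\tau h,r_k,h)\,d\tau .$$
For $(x,t)$ near $(u,0)$ and $k$ large, the integrand is uniformly close to the assumed limit. □

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes at $0$ and nowhere else. A mapping is of class $C^\omega$ if locally its values at $u$ and $u'$ differ by at most $C\omega(|u-u'|)$. Hölder continuity is likewise meant locally. Locally Lipschitzian mappings are of class $C^\omega$ for every modulus.

The regularity of a family of closed subspaces is that of their orthogonal projections, in the operator norm. Recall that the distance between two such projections is the *gap* between the subspaces: the supremum of the distances from points in the unit ball of either one to the other.

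PROPOSITION 2.4. — *Let $F$ be Lipschitzian, let $\Pi(u)$ be the projection onto $V_F(u)$, and put $A(u)h=F'(u;\Pi(u)h)$. Then $T_F$ is of class $C^\omega$ on an open set if and only if both $\Pi$ and $A$ are.*

*Proof.* — Use primes for the objects at $u'$, and let $d$ be the gap between $T_F(u)$ and $T_F(u')$. Comparing $(h,Ah)\in T_F(u)$ with $(\Pi'h,A'h)\in T_F(u')$, and symmetrically, gives $d\le\|\Pi-\Pi'\|+\|A-A'\|$.

Conversely, for a unit vector $h\in V_F(u)$ there is $(h',A'h')\in T_F(u')$ within $(1+\ell)d$ of $(h,Ah)$. This and the symmetric statement give $\|\Pi-\Pi'\|\le(1+\ell)d$. Since $\|A'\|\le\ell$, we also get $\|(A-A')\Pi\|\le(1+\ell)^2d$. Finally, $(A-A')(I-\Pi)=A'(\Pi-\Pi')$ has norm at most $\ell(1+\ell)d$. □

## 3. PRESCRIBED FIELDS

The construction will control the strict derivatives along an auxiliary field $W$. In this section we assume that the projection $\Pi(u)$ onto $W(u)$ is $\beta$-Hölder, where $0<\beta\le1$, and that $\omega$ is a modulus with
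$$\lim_{t\downarrow0}\frac{t^\beta}{\omega(t)}=0,\qquad\int_0^1\frac{\omega(t)}{t^{1+\gamma}}\,dt=\infty,\qquad\text{where }\gamma=\frac\beta{1+\beta}.\tag{3.1}$$
When no such control is wanted, one takes $W\equiv\{0\}$, $\beta=1$ and $\omega(t)=\sqrt t$.

LEMMA 3.1. — *Let $a\in H$, $\xi\perp W(a)$, $|\xi|\le1$, and $R,\delta>0$. There are $C^\infty$ functions $b:H\to R$ and $\chi:H\to[0,1]$, vanishing outside $B(a,R/2)$, such that $\chi(a)=1$ and, for all $x,x'$,*
$$\|\nabla^2b(x)-\chi(x)\,\xi\otimes\xi\|\le\delta,\tag{3.2}$$
$$\|\nabla^2b(x)\Pi(x)-\nabla^2b(x')\Pi(x')\|\le\delta\,\omega(|x-x'|).\tag{3.3}$$

*Proof.* — Take $a=0$. Fix a smooth radial function $\varphi:H\to[0,1]$ equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. The function $\psi(x)=\frac12\varphi(x)(\xi\cdot x)^2$ has bounded derivatives up to order three. For small $r>0$ set
$$S_r=I-\Pi(0)+r^\gamma\Pi(0),\qquad b_r(x)=r^2\psi(S_rx/r),\qquad\chi_r(x)=\varphi(S_rx/r).$$
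Then $\|S_r\|\le1$, $S_r\xi=\xi$, and
$$\nabla^2b_r(x)=S_r\nabla^2\psi(S_rx/r)S_r.$$
Both $b_r$ and $\chi_r$ vanish for $|x|\ge\rho:=r^{1-\gamma}$. Note that $r\le\rho$ and $\rho^\beta=r^\gamma$. We keep $r$ so small that a fixed Hölder estimate for $\Pi$ holds on $B(0,2\rho)$. The constants $C$ below do not depend on $r$.

Put $r_k=4^{-k}$. Since $\gamma\le1/2$, the number $|S_{r_k}x|/r_k$ at least doubles when $k$ increases by one. It therefore lies in $[1/2,1]$ for at most two values of $k$. For all other values, $\nabla^2b_{r_k}(x)=\chi_{r_k}(x)\,\xi\otimes\xi$. Hence
$$\sum_k\|\nabla^2b_{r_k}(x)-\chi_{r_k}(x)\,\xi\otimes\xi\|\le C.\tag{3.4}$$

For $|x|\le\rho$ we have $\|S_r\Pi(x)\|\le r^\gamma+C\rho^\beta\le Cr^\gamma$. Thus $G_r(x)=\nabla^2b_r(x)\Pi(x)$ has norm at most $Cr^\gamma$ everywhere. If $|x|<\rho$ and $t=|x-x'|\le r$, then
$$G_r(x)-G_r(x')=S_r[\nabla^2\psi(S_rx/r)-\nabla^2\psi(S_rx'/r)]S_r\Pi(x)+\nabla^2b_r(x')[\Pi(x)-\Pi(x')]$$
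has norm at most $Cr^{\gamma-1}t+Ct^\beta$. Consequently, for all $x,x'$ and $t=|x-x'|$,
$$\|G_r(x)-G_r(x')\|\le Cr^{\gamma-1}\min(t,r)+C\min(t,r)^\beta.\tag{3.5}$$

We shall average over the scales $r_k$, with weights determined by $\omega$. Let $d_k$ be the slope of the chord of $\omega$ over $[r_{k+1},r_k]$. By concavity and monotonicity, $m_0=d_0$ and $m_k=d_k-d_{k-1}$ are nonnegative. The function
$$\tilde\omega(t)=\sum_{k\ge0}m_k\min(t,r_k)$$
interpolates $\omega$ linearly between the points $r_k$ and is constant for $t\ge1$. Thus $\tilde\omega\le\omega$ everywhere, and $\tilde\omega\ge\omega/4$ on $[0,1]$. Since
$$\int_0^\infty\min(t,r)\,t^{-1-\gamma}dt=\frac{r^{1-\gamma}}{\gamma(1-\gamma)},$$
condition (3.1) implies $\sum m_kr_k^{1-\gamma}=\infty$. The numbers $\mu_k=\min(1,m_kr_k^{1-\gamma})$ therefore satisfy
$$0\le\mu_k\le1,\qquad\sum_k\mu_k=\infty,\qquad\sum_k\mu_kr_k^{\gamma-1}\min(t,r_k)\le\omega(t).\tag{3.6}$$

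With sums taken over $k_0\le k\le k_1$, define
$$\Lambda=\sum\mu_k,\qquad b=\Lambda^{-1}\sum\mu_kb_{r_k},\qquad\chi=\Lambda^{-1}\sum\mu_k\chi_{r_k}.$$
By (3.4), the left side of (3.2) is at most $C/\Lambda$. By (3.5) and (3.6), the left side of (3.3) is at most
$$C\Big(\frac1\Lambda+\sup_{0<s\le r_{k_0}}\frac{s^\beta}{\omega(s)}\Big)\,\omega(|x-x'|).$$
First choose $k_0$ so large that the supports and the supremum are small enough. Then choose $k_1$ so that $\Lambda$ is large enough. □

These functions will be placed on a dense family of overlapping balls, and their second derivatives will not be absolutely summable. We shall make them cancel. For this the vectors $\xi$ used on overlapping balls must be nearly equal, which the next lemma will ensure. Let $\mathbb B$ be the closed unit ball of $H$ with its weak topology.

LEMMA 3.2. — *Let $Z\subset H\times\mathbb B$ be closed, with nonempty projection $E$ on $H$. There is a closed set $\Gamma\subset Z$ with projection $E$ and the following property. For each open set $O$ meeting $E$ and each $\delta>0$, there are $(w,\eta)\in\Gamma$ and $\sigma>0$ such that $B(w,\sigma)\subset O$ and*
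$$|\eta'-\eta|\le\delta\quad\text{whenever }(w',\eta')\in\Gamma,\ |w'-w|<\sigma.$$

*Proof.* — By Zorn's lemma and the compactness of $\mathbb B$, there is a minimal closed set $\Gamma\subset Z$ with projection $E$. Let $s$ be the supremum of $|\xi|$ over $(v,\xi)\in\Gamma$ with $v\in O$. Choose such a pair $(v_0,\xi_0)$ with $|\xi_0|^2>s^2-\delta^2/8$, and put
$$U=\{\xi\in\mathbb B\mid\xi\cdot\xi_0>s^2-\delta^2/8\}.$$
The set $\Gamma\setminus(O\times U)$ is a proper closed subset of $\Gamma$. Its projection is closed, and by minimality it omits some $w\in E\cap O$. It therefore omits a ball $B(w,\sigma)\subset O$.

If $(w',\eta')\in\Gamma$ and $w'$ is in this ball, then $\eta'\in U$ and $|\eta'|\le s$, so $|\eta'-\xi_0|^2\le\delta^2/4$. Any $\eta$ with $(w,\eta)\in\Gamma$ now has the required property. □

THEOREM 3.3. — *Let $V$ be an admissible field, let $F_0:H\to H$ be Lipschitzian, and let $0<\varepsilon<1$. Let $W\subset V$ and $\omega$ be as at the beginning of this section. Then there is a $C^1$ function $g:H\to R$ whose gradient $G=\nabla g$ is $\varepsilon$-Lipschitzian and has the following properties.*

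*a) $V_G=V$ and $V_{F_0+G}=V_{F_0}\cap V$.*

*b) The operators $A(u)h=G'(u;\Pi(u)h)$ satisfy $\|A(u)-A(u')\|\le\varepsilon\,\omega(|u-u'|)$.*

*c) If $\{u\mid V(u)\ne H\}$ is meager, then $G$ is Fréchet differentiable everywhere.*

*Proof.* — If $V\equiv H$, take $g=0$. Otherwise let $p$ be as in (2.2). Fix a countable dense set $H_0\subset H$ and a countable base $\mathcal O$ of balls. Enumerate as $(h_i,c_i)$, $i\ge1$, the pairs with $h_i\in H_0$ and $c_i>0$ rational for which the closed set
$$E_i=\{u\mid p(u,h_i)\ge c_i\}$$
is nonempty. The set
$$Z_i=\{(u,\xi)\in H\times\mathbb B\mid\xi\cdot h_i\ge c_i,\ |\xi\cdot h|\le p(u,h)\text{ for all }h\}$$
is closed, and its projection is $E_i$ by the Hahn–Banach theorem. Let $\Gamma_i\subset Z_i$ be given by Lemma 3.2.

Choose a sequence $(i_j,O_j)$, $j\ge1$, that runs infinitely often through every pair $(i,O)$ with $O\in\mathcal O$ and $O\cap E_i\ne\emptyset$. Fix also an enumeration of $\mathcal O\times H_0$. Put $\varepsilon_i=2^{-i}\varepsilon/9$ and $\delta_j=2^{-j}$.

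*The induction.* We shall choose functions $b_j,\chi_j$ from Lemma 3.1, signs $s_j=\pm1$, and numbers $\sigma_j,\tau_j>0$. Write
$$g_j=\sum_{l\le j}\varepsilon_{i_l}s_lb_l,\qquad\lambda_{i,j}=\sum_{l\le j,\ i_l=i}s_l\chi_l,$$
with $g_0=0$, $\lambda_{i,0}=0$ and $\sigma_0=1$. At step $j$, let $i=i_j$ and make the following choices in order.

(i) Take $(w_j,\eta_j)\in\Gamma_i$ and $\sigma_j$ from Lemma 3.2, applied to $O_j$ and $\delta_j$. Decrease $\sigma_j$ so that $\sigma_j\le\min(\sigma_{j-1},\delta_j)$.

(ii) Since $\eta_j\perp V(w_j)$, we have $\Pi(w_j)\eta_j=0$. Choose $a_j\in B(w_j,\sigma_j/4)$ with $|\Pi(a_j)\eta_j|\le\delta_j$. If $E_i$ is nowhere dense, choose $a_j\notin E_i$. Put $\xi_j=\eta_j-\Pi(a_j)\eta_j$.

(iii) Choose $R_j>0$ with $R_j\le\sigma_j/4$ and $R_j\le\delta_j\tau_l$ for all $l<j$. Take it so small that, on $B_j=B(a_j,R_j)$, the function $\lambda_{i,j-1}$ varies by at most $1$ and $\nabla^2g_{j-1}$ varies by at most $\delta_j$. If $E_i$ is nowhere dense, require also $R_j\le\delta_j\operatorname{dist}(B_j,E_i)$.

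(iv) Obtain $b_j,\chi_j$ from Lemma 3.1 with data $a_j,\xi_j,R_j,\delta_j$. Let $s_j=-1$ if $\lambda_{i,j-1}(a_j)\ge0$, and $s_j=1$ otherwise.

(v) Choose $\tau_j>0$ such that
$$\operatorname{osc}_{\Psi+K}(O,h)\ge\operatorname{osc}_\Psi(O,h)-\delta_j$$
whenever $\Psi$ is $\nabla g_j$ or $F_0+\nabla g_j$, the pair $(O,h)$ is among the first $j$ in $\mathcal O\times H_0$, and $K$ is Lipschitzian with $\sup|K|\le\tau_j$. This is possible because each of these finitely many oscillations is attained within $\delta_j/2$ by two difference quotients, which involve only four values of $\Psi$.

These choices give $B_j\subset B(w_j,\sigma_j/2)\subset O_j$ and
$$\|\nabla^2b_j-\chi_j\,\eta_j\otimes\eta_j\|\le3\delta_j,\qquad|\nabla b_j|\le R_j,\qquad|b_j|\le R_j^2.\tag{3.7}$$
The last two bounds follow from $\|\nabla^2b_j\|\le2$ and the size of the support.

Moreover $|\lambda_{i,j}|\le2$ for all $i,j$, by induction. Indeed, if $s_j=-1$, then $\lambda_{i_j,j-1}$ takes values in $[-1,2]$ on $B_j$, and subtracting $\chi_j$ leaves it in $[-2,2]$. The other case is symmetric.

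*The tail estimate.* Fix $i$, $x$ and $0\le J<J'$. Let $L$ be the set of indices $l$ with $J<l\le J'$, $i_l=i$ and $x\in B_l$. Suppose that $L$ is nonempty, and let $m$ be its largest element. For $l\in L$ we have
$$|w_m-w_l|<\sigma_m/2+\sigma_l/2\le\sigma_l,$$
and hence $|\eta_m-\eta_l|\le\delta_l$ by (i). It follows from (3.7) that
$$\Big\|\sum_{l\in L}s_l\nabla^2b_l(x)-[\lambda_{i,J'}(x)-\lambda_{i,J}(x)]\,\eta_m\otimes\eta_m\Big\|\le\sum_{l\in L}5\delta_l\le5\cdot2^{-J}.$$
Now $|\eta_m\cdot h|\le p(w_m,h)$ and $|w_m-x|\le2^{-J}$. Whether or not $L$ is empty, we obtain
$$\Big|\sum_{J<l\le J',\ i_l=i}s_l\nabla^2b_l(x)h\Big|\le4\sup_{|w-x|\le2^{-J}}p(w,h)+5\cdot2^{-J}|h|.\tag{3.8}$$
The right side is at most $9|h|$. Taking $J=0$ and summing with the weights $\varepsilon_i$ shows that $\|\nabla^2g_j\|\le\varepsilon$ for all $j$. By (3.7), $g_j$ and $\nabla g_j$ converge uniformly. The limit $g$ is $C^1$, and $G=\nabla g$ is $\varepsilon$-Lipschitzian.

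*Directions in $V$.* Let $h\in V(u)$. By upper semicontinuity,
$$\kappa_J:=\sup_{|w-u|\le2^{1-J}}p(w,h)+2^{-J}|h|\longrightarrow0 .$$
By (3.8), $|(\nabla^2g_{J'}-\nabla^2g_J)(x)h|\le\kappa_J$ on $B(u,2^{-J})$. Integrate along segments and let $J'\to\infty$. This gives
$$|\Delta_{G-\nabla g_J}(x,t,h)|\le\kappa_J\quad\text{for }(x,t)\text{ near }(u,0).$$
Since $g_J$ is smooth, $p_G(u,h)\le2\kappa_J$ for every $J$. Thus $h\in V_G(u)$, and
$$G'(u;h)=\lim_{J\to\infty}\nabla^2g_J(u)h.$$
As $W\subset V$, summing the estimates (3.3) now proves (b).

*Directions outside $V$.* By (iii) and (3.7), $\sup|G-\nabla g_j|\le\sum_{l>j}R_l\le\tau_j$. Hence (v) gives
$$\operatorname{osc}_G(O,h)\ge\limsup_j\operatorname{osc}_{\nabla g_j}(O,h),\qquad\operatorname{osc}_{F_0+G}(O,h)\ge\limsup_j\operatorname{osc}_{F_0+\nabla g_j}(O,h)\tag{3.9}$$
for $O\in\mathcal O$ and $h\in H_0$. The oscillations have a common Lipschitz constant in $h$, so (3.9) holds for all $h\in H$.

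Let $h\notin V(u)$. Choose a rational $c>0$ with $p(u,h)>2c$, and $h'\in H_0$ with $|h'-h|<c/2$. Then $(h',c)=(h_i,c_i)$ for some $i$, and $u\in E_i$. Let $O\in\mathcal O$ contain $u$. For the infinitely many $j$ with $(i_j,O_j)=(i,O)$, we have $\eta_j\cdot h\ge c/2$. Take $a_j'\in B_j$ with $|a_j'-a_j|>R_j/2$. By (iii), (3.7) and $\chi_j(a_j)=1$,
$$\big|h\cdot[\nabla^2g_j(a_j)-\nabla^2g_j(a_j')]h\big|\ge\varepsilon_ic^2/4-4\delta_j|h|^2 .$$
The left side is at most $|h|\operatorname{osc}_{\nabla g_j}(O,h)$. Since $i$ does not depend on $O$, (3.9) yields $p_G(u,h)\ge\varepsilon_ic^2/(4|h|)>0$. Therefore $V_G=V$.

For $u\in O$ and any $h$ we also have
$$\operatorname{osc}_{F_0+\nabla g_j}(O,h)\ge p_{F_0+\nabla g_j}(u,h)=p_{F_0}(u,h).$$
By (3.9), $V_{F_0+G}\subset V_{F_0}$. A direction that is strict for two of the mappings $F_0$, $G$, $F_0+G$ is strict for the third. This proves (a).

*Differentiability.* Under the hypothesis of (c), each $E_i$ is closed and meager, hence nowhere dense. Write $G=\sum_i\varepsilon_iG_i$, where $G_i=\sum_{i_j=i}s_j\nabla b_j$ is $9$-Lipschitzian by (3.8).

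The balls $B_j$ with $i_j=i$ lie within $2^{-j}$ of $E_i$. Near a point outside $E_i$, the sum defining $G_i$ is therefore finite. If $u\in E_i$, then each term vanishes near $u$ and satisfies $|\nabla b_j(x)|\le\delta_j|x-u|$ for all $x$, by (iii) and (3.7). Hence $G_i(x)=o(|x-u|)$.

Thus every $G_i$ is Fréchet differentiable everywhere. So is $G$, because the Lipschitz constants of the mappings $\varepsilon_iG_i$ are summable. □

## 4. LIE BRACKETS

When the integral in (3.1) converges, strict directions can generate further strict directions.

THEOREM 4.1. — *Let $F:H\to H$ be Lipschitzian. Let $X,Y$ be $C^2$ vector fields near $u$, with $X(x),Y(x)\in V_F(x)$. Suppose that $F'(x;X(x))$ and $F'(x;Y(x))$ are of class $C^\omega$, where $\omega$ is a modulus with $\int_0^1\omega(t)t^{-3/2}dt<\infty$. Then $[X,Y](u)\in V_F(u)$.*

*Proof.* — Put $Z=[X,Y]$. Let $\Phi_s$ be obtained by following the flows of $X,Y,-X,-Y$ in succession, each for time $s$. Uniformly for $x$ near $u$, Taylor's formula gives
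$$\Phi_s(x)=x+s^2Z(x)+O(s^3).\tag{4.1}$$
Define $q_s(x)=s^{-2}[F(\Phi_s(x))-F(x)]$.

Along an integral curve of $X$, the mapping $F$ has the continuous derivative $F'(\cdot\,;X(\cdot))$, and likewise for $Y$. Thus $s^2q_s(x)$ is a sum of four integrals of $C^\omega$ mappings over time intervals of length $s$. The flows are uniformly Lipschitzian in the initial point, and $\omega(Ct)\le C\omega(t)$ for $C\ge1$. Therefore
$$|q_s(x)-q_s(x')|\le C\,\omega(|x-x'|)/s.\tag{4.2}$$

By (4.1), the fourth iterate $\Phi_s^4(x)$ differs from $\Phi_{2s}(x)$ by $O(s^3)$. Since $F$ is Lipschitzian,
$$q_{2s}(x)=\frac14\sum_{l=0}^3q_s(\Phi_s^l(x))+O(s).$$
The points $\Phi_s^l(x)$ are within $Cs^2$ of $x$, so (4.2) gives
$$|q_{2s}(x)-q_s(x)|\le C\,[\omega(s^2)/s+s].$$
The hypothesis on $\omega$ makes these bounds summable over $s=2^{-k}$. Hence $q_{2^{-k}}$ converges uniformly near $u$ to a continuous mapping. Finally, (4.1) shows that
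$$\Delta_F(x,s^2,Z(u))=q_s(x)+O(|x-u|+s),$$
and Lemma 2.3 applies. □

For Hölder fields, an explicit example takes the place of the bracket.

THEOREM 4.2. — *Let $\dim H\ge3$, $0<\beta\le1$ and $\gamma=\beta/(1+\beta)$. There is a $\beta$-Hölder field $V$ of hyperplanes, with projections $\Pi(u)$, that has the following property. Suppose that $F:H\to H$ is Lipschitzian, that $V\subset V_F$, and that the operators $A(u)h=F'(u;\Pi(u)h)$ are of class $C^\omega$ for a modulus with $\int_0^1\omega(t)t^{-1-\gamma}dt<\infty$. Then $V_F\equiv H$.*

*Proof.* — We need a $\beta$-Hölder function $w:R\to R$ and a constant $c>0$ such that
$$\max_{|t'-t|\le\rho}|w(t')-w(t)|\ge c\rho^\beta\quad\text{for all }t\in R,\ 0<\rho\le1.\tag{4.3}$$
For $\beta=1$, take $w(t)=t$. For $\beta<1$, take the classical Takagi–Knopp function
$$w(t)=\sum_{k\ge0}m^{-k\beta}\operatorname{dist}(m^kt,\mathbb Z),$$
where $m$ is an even integer with $m^{1-\beta}\ge3$. It is $\beta$-Hölder because $\sum_km^{-k\beta}\min(1,m^ks)\le Cs^\beta$.

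To check (4.3), compare the values of $w$ at two consecutive multiples of $m^{-k}/2$. The terms of index greater than $k$ vanish at both points. The term of index $k$ changes by $m^{-k\beta}/2$, and the earlier terms together change by at most $m^{-k\beta}/4$. So for any $t$ between the two points, the value of $w$ at one of them differs from $w(t)$ by at least $m^{-k\beta}/8$. Taking $m^{-k}\le\rho<m^{1-k}$ proves (4.3).

Choose orthonormal vectors $e_1,e_2,e_3$, write $x_i=x\cdot e_i$, and put
$$V(x)=\{h\mid h_3=w(x_1)h_2\}.$$
This field is $\beta$-Hölder. Let $x$ be near a given point $u$, let $r>0$ be small, and put $\rho=r^{1-\gamma}$, so that $r=\rho^{1+\beta}$. Choose $t'$ attaining the maximum in (4.3) for $t=x_1$, and set $\tau=r/[w(t')-w(x_1)]$. Then $|\tau|\le\rho/c$. The polygon starting at $x$ with successive sides
$$(t'-x_1)e_1,\qquad\tau(e_2+w(t')e_3),\qquad(x_1-t')e_1,\qquad-\tau(e_2+w(x_1)e_3)$$
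is tangent to $V$, has length at most $C\rho$, and ends at $x+re_3$. Its translate by $re_3$ is also tangent to $V$.

The increment of $F$ along either polygon is the line integral of $A$. Subtracting the two integrals gives
$$|F(x+2re_3)-2F(x+re_3)+F(x)|\le C\rho\,\omega(r),$$
and therefore
$$|\Delta_F(x,2r,e_3)-\Delta_F(x,r,e_3)|\le C\,\omega(r)r^{-\gamma}.$$
These bounds are summable over $r=2^{-k}$. Thus $\Delta_F(\cdot,2^{-k},e_3)$ converges uniformly near $u$, and $e_3\in V_F(u)$ by Lemma 2.3. Since $V(u)$ and $e_3$ span $H$, we have $V_F(u)=H$. □

## 5. MONOTONE RELATIONS AND CONVEX FUNCTIONS

We use two classical facts. By Minty's theorem [9], a relation $D$ in $H$ is maximal monotone if and only if its graph has the form
$$M=\{z(u)\mid u\in H\},\qquad z(u)=\tfrac12\big(u+F(u),\,u-F(u)\big),\tag{5.1}$$
with $F:H\to H$ nonexpansive. The resolvent $(I+D)^{-1}$ is then $(I+F)/2$. By Moreau's theorem [10], the resolvents of subdifferentials of closed proper convex functions are exactly the nonexpansive gradients of convex functions. Since $(I+F)/2$ is always monotone and nonexpansive, $D$ is such a subdifferential if and only if $F$ is a gradient.

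Define the *tangent field* of $D$ by
$$V[D](u)=\{h+k\mid(h,k)\in T_M(z(u))\}.$$
The map $(x,y)\mapsto(x+y,x-y)$ is a multiple of an isometry, and it takes $T_M(z(u))$ onto $T_F(u)$. By (2.1), $V[D]=V_F$, and $(h,k)\mapsto h+k$ is an isomorphism of $T_M(z(u))$ onto $V[D](u)$. Since $z$ is bi-Lipschitzian, the cones $T_M$ are of class $C^\omega$ on $M$ if and only if $T_F$ is of class $C^\omega$.

THEOREM 5.1. — *For a field $V$ on a separable Hilbert space $H$, the following are equivalent.*

*a) $V$ is admissible. (For $H=R^n$ this means that $\{(u,\xi)\mid\xi\perp V(u)\}$ is an $F_\sigma$ set.)*

*b) $V=V[D]$ for a maximal monotone relation $D$.*

*c) $V=V[\partial f]$ for a strongly convex function $f:H\to R$ with Lipschitzian gradient.*

*d) There is a strongly convex function $f:H\to R$ with Lipschitzian gradient such that, at every $x$, the strict directions of $\nabla f$ are exactly the vectors in $V(x)$.*

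*When these conditions hold, the relation in (b) or (c) can be chosen with everywhere Fréchet differentiable resolvent if and only if $\{u\mid V(u)\ne H\}$ is meager.*

*Proof.* — Clearly (c) implies (b). Each of (b) and (d) implies (a) by Proposition 2.1. The finite-dimensional form of (a) is Proposition 2.2.

Assume (a), and take $g$ from Theorem 3.3 with $F_0=0$, $W\equiv\{0\}$ and $\varepsilon=1/2$. The function $\frac12|x|^2+g(x)$ satisfies (d). For (c), put $F=\nabla g$ in (5.1). The resulting relation is a subdifferential $\partial f$ with $V[\partial f]=V$. The first component of $z$ is a bi-Lipschitzian bijection of $H$, so $\partial f$ is everywhere defined, single-valued and Lipschitzian. It is strongly monotone because, for $(x,y)=z(u)$ and $(x',y')=z(u')$,
$$4(x-x')\cdot(y-y')=|u-u'|^2-|F(u)-F(u')|^2\ge\tfrac34|x-x'|^2.$$
The last assertion follows from Theorem 3.3 (c) and Proposition 2.1. □

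In $R^n$, the resolvent is differentiable at $u$ exactly when $M$ is smooth at $z(u)$ in the sense of [14, Proposition 3.1]. The last assertion therefore describes the tangent fields of the graphs that have a tangent space at every point.

COROLLARY 5.2. — *Let $d:R^n\to\{0,1,\dots,n\}$. There is a maximal monotone relation with $\dim T_M(z(u))=d(u)$ for all $u$ if and only if each set $\{u\mid d(u)\le k\}$ is $F_\sigma$. The relation can then be taken to be the gradient of a convex function.*

*Proof.* — For $k<n$, we have $\dim V(u)\le k$ if and only if $V(u)^\perp$ contains $n-k$ orthonormal vectors. If $V$ is admissible, the set of such $u$ is the projection of a $\sigma$-compact set, by Proposition 2.2.

Conversely, let $V(u)$ be spanned by the first $d(u)$ coordinate vectors. The set $N$ of Proposition 2.2 is then the union of the $F_\sigma$ sets $\{d\le k\}\times\operatorname{span}\{e_{k+1},\dots,e_n\}$. □

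The construction also works near an arbitrary relation, which may be multivalued and need not have full domain.

COROLLARY 5.3. — *Let $D$ be maximal monotone, let $V\subset V[D]$ be admissible, and let $0<\varepsilon<1$. There is a maximal monotone relation $\tilde D$ with $V[\tilde D]=V$ whose resolvent differs from that of $D$ by an $\varepsilon$-Lipschitzian mapping. If $D$ is a subdifferential, so is $\tilde D$.*

*Proof.* — Let $F$ correspond to $D$ in (5.1), and apply Theorem 3.3 with $F_0=(1-\varepsilon)F$ and $W\equiv\{0\}$. The mapping $\tilde F=F_0+\nabla g$ is nonexpansive and has $V_{\tilde F}=V$. It is a gradient if $F$ is, and $(\tilde F-F)/2$ is $\varepsilon$-Lipschitzian. □

We turn to the regularity of the cones. Every continuous field is admissible, as one sees by taking $p(u,h)=\operatorname{dist}(h,V(u))$. Call a field *$\omega$-realizable* if it is the tangent field of a maximal monotone relation whose Clarke tangent cones are of class $C^\omega$.

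THEOREM 5.4. — *Let $0<\beta\le1$ and $\gamma=\beta/(1+\beta)$, and let $\omega$ be a modulus.*

*a) If $t^\beta/\omega(t)\to0$ as $t\downarrow0$ and $\int_0^1\omega(t)t^{-1-\gamma}dt=\infty$, then every $\beta$-Hölder field is $\omega$-realizable. The relation can be taken to be the Lipschitzian gradient of a strongly convex function.*

*b) If $\dim H\ge3$ and the integral converges, there is a $\beta$-Hölder field of hyperplanes that is not $\omega$-realizable.*

*In particular, for $\dim H\ge3$ and $0<\alpha\le1$, all $\beta$-Hölder fields can be realized with $\alpha$-Hölder cones if and only if $\alpha\le\beta/(1+\beta)$.*

*Proof.* — For (a), repeat the proof of Theorem 5.1 (c), now with $W=V$ in Theorem 3.3. Both $\Pi$ and $A$ are of class $C^\omega$, so the cones are too, by Proposition 2.4.

For (b), take the field $V$ of Theorem 4.2. If it were $\omega$-realizable, the mapping $F$ in (5.1) would have $V_F=V$, and $A$ would be of class $C^\omega$ by Proposition 2.4. Theorem 4.2 would then give $V_F\equiv H$, a contradiction. □

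For $C^2$ fields the threshold applies to each non-involutive field individually. Such a field is *involutive* if the bracket of any two local $C^2$ vector fields with values in it again has values in it.

THEOREM 5.5. — *Let $V$ be a $C^2$ field that is not involutive, and let $\omega$ be a modulus. Then $V$ is $\omega$-realizable if and only if*
$$\int_0^1\frac{\omega(t)}{t^{3/2}}\,dt=\infty.\tag{5.2}$$
*In that case the relation can be taken to be the Lipschitzian gradient of a strongly convex function.*

*Proof.* — The function $\omega(t)/t$ is nonincreasing, and under (5.2) it cannot be bounded near $0$. Hence $t/\omega(t)\to0$, and Theorem 5.4 (a) applies with $\beta=1$.

Suppose instead that the integral converges and that $V$ is $\omega$-realizable, with $F$ as in (5.1). If $X,Y$ are local $C^2$ vector fields with values in $V=V_F$, then $A(x)X(x)$ and $A(x)Y(x)$ are of class $C^\omega$ by Proposition 2.4. Theorem 4.1 puts $[X,Y]$ in $V$. Thus $V$ is involutive, contrary to hypothesis. □

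COROLLARY 5.6. — *There is a strongly convex function $f$ on $R^3$ with Lipschitzian gradient such that the Clarke tangent cones to $M=\operatorname{gph}\partial f$ are all two-dimensional and are Hölder continuous with exponent $1/2$, while no $C^1$ surface in $M$ has these cones as its tangent planes.*

*Proof.* — Apply Theorem 5.4 (a) to the contact field $V(u)=\{h\mid h_3=u_1h_2\}$, with $\beta=1$ and $\omega(t)=\sqrt t$. Minty's map would take a surface of the stated kind locally onto a $C^1$ graph $u_3=\zeta(u_1,u_2)$ with $\partial_1\zeta=0$ and $\partial_2\zeta=u_1$. No such function $\zeta$ exists. □

Finally, smooth involutive fields in $R^n$ suffer no such loss of regularity, at least locally.

PROPOSITION 5.7. — *Let $V$ be an involutive $C^\infty$ field on $R^n$, and let $u\in R^n$. There is a convex function $f$ such that $V[\partial f]=V$ near $u$ and the Clarke tangent cones to $\operatorname{gph}\partial f$ are Lipschitzian near $z(u)$.*

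*Proof.* — We may assume that $V$ has codimension $m\ge1$. By the theorem of Frobenius, $V=\ker\nabla\phi$ near $u$ for a smooth submersion $\phi$ into $R^m$. Theorem 3.3 provides a function $g$ on $R^m$ whose gradient $G=(G_1,\dots,G_m)$ is Lipschitzian and has $V_G\equiv\{0\}$. Multiply $g\circ\phi$ by a smooth cutoff equal to $1$ near $u$, and let $F$ be the gradient of the product. After scaling $g$, we may assume that $F$ is nonexpansive. Near $u$,
$$\Delta_F(x,t,h)=\sum_{i=1}^mG_i(\phi(x))\,\nabla^2\phi_i(x)h+\nabla\phi(x)^*\,\Delta_G\big(\phi(x),t,\nabla\phi(x)h\big)+O(t).$$
The mapping $\phi$ is open, and $\nabla\phi(v)^*$ is injective for $v$ near $u$. So this expression converges as $(x,t)\to(v,0)$ if and only if $\nabla\phi(v)h\in V_G(\phi(v))=\{0\}$. Thus $V_F=V$ near $u$.

For $h\in V(v)$, the strict derivative is the first sum evaluated at $v$, and its coefficients are Lipschitzian in $v$. Proposition 2.4 and (5.1) complete the proof. □
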